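\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\wh}{\widehat}

\begin{document}

\title{A short proof of the weak convergence of the conditional
product-limit estimator under left truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a left-truncated response in a nonparametric regression, the
kernel product-limit estimator and its mean are asymptotically
Gaussian. This theorem of Pons is proved here on the whole real line,
after necessary corrections of its statement. The proof rests on an
exact identity: the estimated survival function is the risk process
multiplied by a monotone function. It needs no expansion of the
product, no $U$-statistic and no martingale limit theorem.

\medskip\noindent
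\textbf{AMS subject classifications:} Primary 62G20, 62G08, 62N01.\\
\textbf{Keywords:} Nonparametric regression, Product-limit estimator,
Truncation, Weak convergence.
\end{abstract}

\tableofcontents

\section{Introduction}\label{intro}
Let $Y=m(X)+\varepsilon$ be a response variable, where $\varepsilon$
is centered and independent of $X$, and $m$ is continuous on the
compact support $I_X$ of $X$. Let $T$ be independent of $(X,Y)$, with
distribution function $G$. Among $n$ independent copies
$(X_i,Y_i,T_i)$, only those with $T_i\le Y_i$ are recorded. With a
kernel $K$, a bandwidth $h=h_n$ and $K_h=h^{-1}K(\cdot/h)$, the
function $F_{Y|X}(y;x)=F_\varepsilon(y-m(x))$ is estimated by
\begin{equation}\label{est}
\wh F_{Y|X,n}(y;x)=1-\prod_{i=1}^n\left\{1-
\frac{K_h(x-X_i)1_{\{T_i\le Y_i\le y\}}}
{\sum_j K_h(x-X_j)1_{\{T_j\le Y_i\le Y_j\}}}\right\},
\end{equation}
where $0/0=0$. The mean $\wh m_n(x)$ of this distribution estimates
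$m(x)$. When $K_h$ is replaced by $1$, (\ref{est}) is the estimator of
Lynden-Bell \cite{LB}, and its mean $\wh\mu_{Y,n}$ estimates $EY$.

Theorem 4.1 of Pons \cite{Pons} asserts that
$(nh)^{1/2}(\wh F_{Y|X,n}-F_{Y|X})$ converges weakly to a centered
Gaussian process $W$, and it gives limits for the two means. Two
points of that statement are false as printed (Section \ref{compl}).
The supremum of the process over $(y,x)$ tends to infinity, so the
convergence has to be taken at finitely many values of $x$ at a time.
The limit for $\wh m_n(x)$ is $-\int W(y;x)\,dy$ and not $EW(Y;x)$.
With these corrections, and with the hypotheses made precise in
Section \ref{weights}, the three assertions are proved in Theorem
\ref{main}. The convergence is uniform over all real $y$, the kernel
may be unbounded or have unbounded support, and $G$ may have atoms.

Without a covariate, weak convergence is due to Woodroofe \cite{W} and
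to Wang, Jewell and Tsai \cite{WJT}. Martingale proofs are given in
\cite{KG,LY}, and \cite{Pons} appeals to an extension of them which is
not written out. The conditional estimator at a fixed $x$ is studied
in \cite{IG,AL}. The main difficulty lies in the two tails, where the
denominator of (\ref{est}) is small. The closest complete treatment of
both tails and of means that we know is that of Stute and Wang
\cite{SW}, for general integrals without a covariate. They modify the
estimator to allow for empty risk sets, expand its logarithm, bound
the remainders in a series of lemmas and project the resulting
$V$-statistics.

These steps are replaced here by the identity of Proposition
\ref{identity} and, in the left tail, by the single inequality
(\ref{left}). The identity has known ingredients. Its monotone factor
is, up to a constant, the reciprocal of the product-limit estimator of
$G$; see He and Yang \cite{HY}, and \cite{Xi} for a recent use of this
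monotonicity. The identity is an integrated form of the Duhamel
equation, and the control of a right tail by integration by parts
against a monotone function goes back to Gill \cite{Gill}. Once they
are combined, the random denominator needs no lower bound in the right
tail, and the only limit theorem required is the one for sums of
independent monotone processes.

\section{Conditions and kernel weights}\label{weights}
We write $\bar F=1-F$, $\|\cdot\|$ for the supremum norm and $C$ for
constants independent of $n$ and $y$.

\begin{condition}\label{cond}
C1. $K$ is a symmetric probability density, $\int v^2K(v)\,dv$ and
$\kappa_2=\int K^2$ are finite, $nh^3\to\infty$ and $nh^5\to0$.\\
C2. $\int G^{-1}(y)\,F_{Y|X}(dy;x)<\infty$ for every $x$ in $I_X$,
where $G^{-1}=1/G$.\\
C3. $F_\varepsilon$ is continuous and $X$ has a bounded density $f_X$.
In the interior of $I_X$, $f_X$ is continuously differentiable and
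$F_{Y|X}$ has two continuous derivatives in $x$, bounded uniformly in
$y$ and locally in $x$.\\
C4 (for the means only). $E|\varepsilon|^{2+\delta}<\infty$ for some
$\delta>0$ and, for every $x$ in $I_X$,
$\int y^2G^{-1}(y)\,F_{Y|X}(dy;x)<\infty$ and
$\int \bar F_{Y|X}^{-1}(t;x)\,dG(t)<\infty$.
\end{condition}

These are the hypotheses of \cite{Pons}, with the following
amendments. The integral in C2 is printed there with $G$ in place of
$1/G$, which makes it always finite; C2 is Woodroofe's condition. The
integral conditions include the boundary of $I_X$, because
$\wh\mu_{Y,n}$ and kernels with unbounded support use all the
observations. The condition $nh^5\to0$ is taken from Proposition 4.1
of \cite{Pons}, and the bounds in C3 make its bias of order $h^2$
uniform in $y$. The first integral in C4 is missing from \cite{Pons};
if it diverges, the variance (\ref{sigma}) of the limit is infinite.

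Let $\mathcal X$ be the set of interior points of $I_X$ where $f_X>0$.
Two cases are treated together. In the \emph{local case},
$x\in\mathcal X$ is fixed, $\omega_n(u)=K_h(x-u)/EK_h(x-X)$ and
$F=F_{Y|X}(\cdot;x)$. In the \emph{marginal case}, $\omega_n=1$ and
$F=F_Y$. Put
$$w_i=n^{-1}\omega_n(X_i)1_{\{T_i\le Y_i\}},\qquad N=n/E\omega_n^2(X),$$
$$F_n(y)=E\{\omega_n(X)1_{\{Y\le y\}}\},\qquad
F_n^*(y)=E\{\omega_n^2(X)1_{\{Y\le y\}}\}/E\omega_n^2(X).$$
Let $S$, $S_n$, $S_n^*$ be the survival functions of the continuous
distributions $F$, $F_n$, $F_n^*$, and let $a_F<b_F$ be the end points,
possibly infinite, of the support of $F$. By the independence of $T$,
\begin{equation}\label{mom}
\begin{split}
nE\{w_1g(T_1,Y_1)\}&=\iint_{t\le u}g(t,u)\,dG(t)\,dF_n(u),\\
NnE\{w_1^2g(T_1,Y_1)\}&=\iint_{t\le u}g(t,u)\,dG(t)\,dF_n^*(u)
\end{split}
\end{equation}
for $g$ nonnegative or bounded. All the means and variances below are
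computed from (\ref{mom}). The estimator will be centered at $F_n$, so
that its bias is an ordinary kernel bias.

\begin{proposition}\label{kernel}
Under C1--C3, the following hold in both cases.
\begin{enumerate}
\item[(a)] $F_n$ and $F_n^*$ converge uniformly to $F$, $n/N^2\to0$,
and for every $\eta>0$, $NnE\{w_1^21_{\{N^{1/2}w_1>\eta\}}\}\to0$. In
the local case, $N\sim nhf_X(x)/\kappa_2$.
\item[(b)] $\|F_n-F\|$ and $\int y\,d(F_n-F)$ are $o(N^{-1/2})$.
\item[(c)] $EG^{-1}(Y)<\infty$ and
$\lim_{a\downarrow a_F}\limsup_n\int_{-\infty}^aG^{-1}d(F_n+F_n^*)=0$.
Under C4, the same is true of $(1+y^2)G^{-1}(y)$, and moreover
$\int S_n^{-1}dG\le C$ and $(S_n+S_n^*)(y)\le Cy^{-2-\delta}$ for $y>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both $F_n$ and $F_n^*$ are laws of variables $Y'=m(X')+\varepsilon$,
with $X'$ in $I_X$ independent of $\varepsilon$. Only the local case
of (a) and (b) needs a proof.

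(a) The substitution $u=x-hv$ and dominated convergence give
$EK_h(x-X)\to f_X(x)$, $hEK_h^2(x-X)\to\kappa_2f_X(x)$ and $X'\to x$
in probability. Thus $F_n$ and $F_n^*$ converge to $F$, uniformly
since $F$ is continuous. The truncated second moment is at most
$C\int K^21_{\{CK>\eta(nh)^{1/2}\}}\to0$.

(b) Let $\phi$ be the standard normal density. Then
$\int\phi(y)F_{Y|X}(y;u)\,dy=\Psi(m(u))$, where $\Psi$ is smooth and
$\Psi'(s)=-E\phi(s+\varepsilon)<0$. Hence $m$ is twice continuously
differentiable near $x$. For $g=m$, and for $g=F_{Y|X}(y;\cdot)$
uniformly in $y$,
$$\{g(u)-g(x)\}f_X(u)=g'(x)f_X(x)(u-x)+O((u-x)^2),\qquad u\in\mathbb R,$$
by Taylor's formula near $x$ and by boundedness elsewhere. The integral
against $K_h(x-u)$ is $O(h^2)=o(N^{-1/2})$.

(c) Let $m_-=\min_{I_X}m$. Then $G^{-1}(Y')\le G^{-1}(m_-+\varepsilon)$,
which is integrable by C2, while $P(Y'\le a)\to F(a)$ and
$F(a)\downarrow0$ as $a\downarrow a_F$. Under C4, use in addition
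$|Y'|\le C+|\varepsilon|$, $S_n\ge\bar F_\varepsilon(\cdot-m_-)$ and
Markov's inequality.
\end{proof}

\section{An identity for the product-limit estimator}\label{ident}
Only indices with $w_i>0$ are considered from now on. Almost surely,
their $Y_i$ are distinct, differ from every $T_j$ and from the atoms of
$G$, and satisfy $G(Y_i)S_n(Y_i)>0$. The processes of exits, of entries
and of individuals at risk are
$$\wh A(y)=\sum_iw_i1_{\{Y_i\le y\}},\qquad
\wh D(y)=\sum_iw_i1_{\{T_i\le y\}},\qquad \wh B=\wh D-\wh A,$$
with $E\,d\wh A=G\,dF_n$, $E\,d\wh D=S_n\,dG$ and $E\wh B=GS_n$. In
both cases the estimator is $\wh F=1-\wh S$, where
$$\wh S(y)=\prod_{Y_i\le y}\wh B(Y_i)/\wh B(Y_i-).$$
It has total mass $1$ as soon as one weight is positive. Define
$$\widetilde G(y)=\int_{(-\infty,y]}S_n^{-1}d\wh D,\qquad
V=\wh B-S_n\widetilde G .$$

\begin{proposition}\label{identity}
If $\wh B(a)>0$, there is a nonincreasing step function $Q\ge0$ on
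$[a,\infty)$ such that $\wh S=Q\wh B$ and
$\wh B\,|dQ|\le Q(a)\,d\wh D$. With $\rho=Q\widetilde G-1$,
\begin{equation}\label{key}
\wh S-S_n=QV+S_n\rho,\qquad
\rho(y)=\rho(a)+\int_{(a,y]}\frac{V}{S_n}\,|dQ| .
\end{equation}
Consequently
\begin{equation}\label{sup}
\sup_{y\ge a}|\wh S-S_n|(y)\le|\wh S-S_n|(a)+2Q(a)\sup_{y\ge a}|V(y)|.
\end{equation}
\end{proposition}

\begin{proof}
Start from $Q(a)=\wh S(a)/\wh B(a)$. At each entry time $t>a$,
multiply $Q$ by $\wh B(t-)/\wh B(t)\in[0,1)$; the denominator is
positive because it contains the entering weight. At an entry neither
$\wh S$ nor $Q\wh B$ changes, and at an exit they are multiplied by the
same factor. Hence $\wh S=Q\wh B$. The jumps at an entry satisfy
$\wh B(t)|\Delta Q(t)|=Q(t-)\Delta\wh D(t)$, so
$$\Delta\rho=Q(t-)\frac{\Delta\wh D}{S_n}-\widetilde G\,|\Delta Q|
=\Big(\frac{\wh B}{S_n}-\widetilde G\Big)|\Delta Q|
=\frac V{S_n}|\Delta Q|.$$
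Since $\rho$ is constant between entries, (\ref{key}) follows. For
(\ref{sup}), use the monotonicity of $S_n$, the bound
$S_n(a)|\rho(a)|\le|\wh S-S_n|(a)+Q(a)|V(a)|$ and
$Q(y)+\int_{(a,y]}|dQ|=Q(a)$.
\end{proof}

Three general results will be used. Let $\xi_1,\dots,\xi_n$ be i.i.d.\
processes on an interval, where $\xi_i$ is the difference of two
nondecreasing right-continuous processes bounded in absolute value by a
variable $H_i$, and let $\Xi_n=\sum_i(\xi_i-E\xi_i)$. The subgraphs of
a monotone family of functions are nested, so they form a
Vapnik--Chervonenkis class. Theorems 2.6.7, 2.14.1 and 2.11.22 of
\cite{VW} then give the first two results. The third is Maurer's
inequality \cite{Mau}.
\begin{enumerate}
\item[(E1)] $E\|\Xi_n\|\le C(nEH_1^2)^{1/2}$, with a universal constant.
\item[(E2)] Let the processes depend on $n$, with $nEH_1^2=O(1)$ and
$nE\{H_1^21_{\{H_1>\eta\}}\}\to0$ for all $\eta>0$. Suppose that the
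covariance of $\Xi_n$ converges pointwise and that
$nE\{\xi_1(s)-\xi_1(y)\}^2\le d(s,y)+o(1)$ uniformly, for a totally
bounded semimetric $d$. Then $\Xi_n$ converges weakly, for the supremum
norm, to a centered Gaussian process with uniformly $d$-continuous paths.
\item[(E3)] For independent variables $\zeta_j\ge0$ and $t>0$,
$$P\Big\{\sum_j(\zeta_j-E\zeta_j)\le-t\Big\}\le
\exp\Big\{-t^2\Big/\Big(2\sum_jE\zeta_j^2\Big)\Big\}.$$
\end{enumerate}

Let $Z$ be a continuous centered Gaussian process on $(-\infty,b_F)$
with independent increments and variance $\int_{-\infty}^yG\,d(1/S)$.
Products with $S$ are set to zero from $b_F$ on.

\begin{proposition}\label{linear}
Under C1--C3, $\|\wh B-GS_n\|=O_P(N^{-1/2})$, and $N^{1/2}V$ converges
weakly in $\ell^\infty(\mathbb R)$ to $SZ$, whose paths tend to zero at
$b_F$.
\end{proposition}

\begin{proof}
The first assertion is (E1) with $H_i=w_i$. For the second, write
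$$V(y)=\sum_iw_iv_y(T_i,Y_i),\qquad
v_y(t,u)=1_{\{u>y\}}-S_n(y\vee t)/S_n(t).$$
Both terms of $v_y$ are nonincreasing in $y$ with values in $[0,1]$,
and $H_i=N^{1/2}w_i$ satisfies the conditions of (E2) by Proposition
\ref{kernel}(a). For fixed $t$, $v_y(t,\cdot)$ is the indicator of
$(y,\infty)$, centered under $F_n$ conditioned on $[t,\infty)$. Hence
$EV=0$ and, for $s\le y$,
\begin{align*}
\iint_{t\le u}v_sv_y\,dG\,dF_n
&=S_n(y)\int_{(-\infty,s]}\{1-S_n(s)/S_n(t)\}\,dG(t),\\
\iint_{t\le u}(v_s-v_y)^2\,dG\,dF_n&\le F_n(y)-F_n(s).
\end{align*}
As functions of $u\ge t$, the two integrands are bounded by $1$ and
constant on each of three intervals. Replacing $F_n$ by $F_n^*$ on the
left therefore costs at most $6\|F_n-F_n^*\|\to0$. By bounded
convergence and Fubini's theorem, the covariance of $N^{1/2}V$ tends to
$S(s)S(y)\int_{-\infty}^sG\,d(1/S)$, and (E2) applies with
$d(s,y)=|F(s)-F(y)|$. The limiting process is uniformly $d$-continuous
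and has variance at most $S$, so it tends to zero at $b_F$.
\end{proof}

\section{Weak convergence of the estimators}\label{conv}
The Wiener integral $\beta(y)=\int_{-\infty}^yG^{-1}dZ$ is a Brownian
motion taken at the time
$$c(y)=\int_{-\infty}^y\frac{dF}{GS^2},$$
which is finite for $y<b_F$. Put $R=S\beta$ and
$R_n=N^{1/2}(\wh S-S_n)$. Fix $a_0$ with $0<F(a_0)<1/2$, and take $n$
so large that $S_n(a_0)\ge1/2$. Since $\int G^{-1}dF<\infty$, $G$ is
positive to the right of $a_F$. For each $a$ in $(a_F,b_F)$,
Proposition \ref{identity} therefore applies with probability tending
to one, and $Q(a)\le1/\wh B(a)=O_P(1)$.

Variables $\zeta_{n,a}$ are called \emph{negligible}, as $a$ tends to a
limit, if $\lim_a\limsup_nP(|\zeta_{n,a}|>\eta)=0$ for every $\eta>0$.
To prove a weak convergence, one may drop negligible terms and pass to
the limit first in $n$ and then in $a$ \cite[Theorem 3.2]{Bil}.

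\begin{proposition}\label{process}
Under C1--C3, $R_n$ converges weakly to $R$ in $\ell^\infty(\mathbb R)$.
\end{proposition}

\begin{proof}
\emph{Left tail.} Given the $i$th observation, with $Y_i=y\le a_0$,
$\wh B(Y_i)$ is a sum of $n-1$ independent nonnegative terms. Its mean
is at least $G(y)/4$, and the second moments of the terms add up to at
most $G(y)/N$. By (E3), it is smaller than $G(y)/8$ with probability at
most $e^{-NG(y)/128}\le C\{NG(y)\}^{-2}$. Summing over $i$, the event
$$\Omega_n=\{\wh B(Y_i-)\ge G(Y_i)/8\mbox{ for all }Y_i\le a_0\}$$
fails with probability at most $CnN^{-2}EG^{-1}(Y)\to0$. For
$a_F<a\le a_0$, let $d_a=\sup_{y\le a}|\wh F-F_n|(y)$ and
$$U(y)=\int_{(-\infty,y]}G^{-1}d\wh A-F_n(y),\qquad
J(y)=8\int_{(-\infty,y]}G^{-2}d\wh A .$$
With a minus subscript for left limits, $d\wh F=\wh S_-\,d\wh A/\wh B_-$,
so that
$$d(\wh F-F_n-U)=\{G(\wh S_--S_n)-(\wh B_--GS_n)\}
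\frac{d\wh A}{G\wh B_-}.$$
On $\Omega_n$ this gives
\begin{equation}\label{left}
|\wh F-F_n-U|(y)\le(d_a+\|\wh B-GS_n\|)\,J(y),\qquad y\le a.
\end{equation}
By (\ref{mom}) and (E1),
$$EJ(a)=8\int_{-\infty}^a\frac{dF_n}G,\qquad
N^{1/2}E\sup_{y\le a}|U(y)|\le
C\Big(\int_{-\infty}^a\frac{dF_n^*}G\Big)^{1/2}.$$
When $J(a)\le1/2$, (\ref{left}) implies
$d_a\le2\sup_{y\le a}|U(y)|+2\|\wh B-GS_n\|J(a)$. By Proposition
\ref{kernel}(c), $N^{1/2}d_a$ is thus negligible as $a\downarrow a_F$.

\emph{Central part.} The last conclusion and (\ref{sup}) show that
$\|\wh S-S_n\|\to0$ in probability. On a fixed interval
$[a,b]\subset(a_F,b_F)$, the function $q=Q-1/G=\wh S/\wh B-1/G$ then
tends uniformly to zero in probability, and $Z_n=N^{1/2}V/S_n$
converges weakly to $Z$. By (\ref{key}),
\begin{equation}\label{central}
\frac{R_n}{S_n}(y)-\frac{R_n}{S_n}(a)
=Q(y)Z_n(y)-Q(a)Z_n(a)-\int_{(a,y]}Z_n\,dQ.
\end{equation}
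Here $Q$ may be replaced by $1/G$ with a uniform error $o_P(1)$.
Indeed, divide $[a,b]$ into $k$ equal intervals and let $o_{n,k}$ be
the largest oscillation of $Z_n$ on them. Approximating $Z_n$ by a step
function gives
$$\Big|\int_{(a,y]}Z_n\,dq\Big|\le\{Q(a)+G^{-1}(a)\}\,o_{n,k}
+2k\sup_{[a,b]}|Z_n|\,\sup_{[a,b]}|q|,$$
and $o_{n,k}$ is negligible as $k\to\infty$ because $Z$ is continuous.
After the replacement, (\ref{central}) is a fixed continuous linear
function of $Z_n$. Its limit is $\beta(y)-\beta(a)$, by integration by
parts. Letting $a\downarrow a_F$, $R_n$ converges weakly to $R$ on
$(-\infty,b]$.

\emph{Right tail.} We have $1/S-1\le c\le C/S$. By the law of large
numbers for Brownian motion, $R(y)\to0$ almost surely as
$y\uparrow b_F$. Inequality (\ref{sup}) at the point $b\ge a_0$ reads
$$\sup_{y\ge b}|R_n(y)|\le|R_n(b)|+2Q(b)\sup_{y\ge b}N^{1/2}|V(y)|,$$
where $Q(b)\to1/G(b)\le1/G(a_0)$ in probability. By Proposition
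\ref{linear}, the right side is negligible as $b\uparrow b_F$.
\end{proof}

Let $e(y)=S^{-1}(y)\int_y^\infty S(u)\,du$ be the mean residual life
under $F$, and
\begin{equation}\label{sigma}
\sigma^2(F)=\int e^2\,G^{-1}\,dF .
\end{equation}
This is finite under C4, since $e(y)\le C(1+|y|)$ for $y\le a_0$ and,
by H\"older's inequality, $e\le CS^{-1/(2+\delta)}$ on $[a_0,b_F)$. As
$e(y)\sim|y|$ at $-\infty$, its finiteness requires
$\int y^2G^{-1}dF<\infty$.

\begin{proposition}\label{mean}
Under C1--C4, and jointly with the convergence of $R_n$,
$\int R_n(y)\,dy$ converges in distribution to the mean-square integral
$\int R(y)\,dy$, whose law is $\mathcal N(0,\sigma^2(F))$.
\end{proposition}

\begin{proof}
Proposition \ref{process} gives the convergence of the integrals over a
bounded interval $[a,b]$. By Fubini's theorem, $\int_a^bR\,dy$ is the
Wiener integral with respect to $\beta$ of a function which increases
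to $Se$ as $a\downarrow a_F$ and $b\to\infty$. It converges in mean
square to $\int Se\,d\beta$, which has variance $\sigma^2(F)$. It
remains to show that the two tails of $\int R_n\,dy$ are negligible.

For the left tail, integrate (\ref{left}) over $y\le a$ and apply
Proposition \ref{kernel}(c) to
$$E\int_{-\infty}^aJ\,dy=8\int_{-\infty}^a\frac{a-y}{G(y)}\,dF_n(y),\quad
NE\Big(\int_{-\infty}^aU\,dy\Big)^2\le
\int_{-\infty}^a\frac{(a-y)^2}{G(y)}\,dF_n^*(y).$$

For the right tail, use (\ref{key}) with $a=a_0$. It gives
$\rho(a_0)=O_P(N^{-1/2})$, and $\|\rho\|=O_P(1)$ because
$E\widetilde G(\infty)\le1$. For $y\ge a_0$, let
$\wh B_0(y)=\sum_iw_i1_{\{T_i\le a_0,\,Y_i>y\}}$. This variable has
mean $G(a_0)S_n(y)$ and is a lower bound for $\wh B$ on $[a_0,y]$. By
the Cauchy--Schwarz inequality,
$$\wh B_0(y)^{1/2}\int_{(a_0,y]}\frac{|dQ|}{S_n}
\le\Big(\int|dQ|\int\frac{\wh B\,|dQ|}{S_n^2}\Big)^{1/2}
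\le Q(a_0)\Big(\int\frac{d\wh D}{S_n^2}\Big)^{1/2}.$$
The last integral has mean $\int S_n^{-1}dG\le C$, so
$\|\wh B_0^{1/2}\rho\|=O_P(N^{-1/2})$. Inserting
$G(a_0)S_n\le\wh B_0+|\wh B_0-E\wh B_0|$ in (\ref{key}), we obtain
$$|R_n|\le O_P(1)\,\big\{N^{1/2}|V|+N^{1/2}|\wh B_0-E\wh B_0|
+\wh B_0^{1/2}\big\}$$
on $[a_0,\infty)$, with a factor $O_P(1)$ independent of $y$. By
(\ref{mom}), the three terms have second moments at most
$S_n^*+S_n\int S_n^{-1}dG$, $S_n^*$ and $S_n$ respectively. Their
means are therefore at most $Cy^{-1-\delta/2}$ for $y>0$, and
$\int_b^\infty|R_n|\,dy$ is negligible as $b\to\infty$.
\end{proof}

\begin{theorem}\label{main}
Assume C1--C3 and let $x_1,\dots,x_k$ be distinct points of $\mathcal X$.
\begin{enumerate}
\item[(i)] The processes
$(nh)^{1/2}(\wh F_{Y|X,n}-F_{Y|X})(\cdot;x_j)$ converge jointly in
$\ell^\infty(\mathbb R)^k$ to independent continuous centered Gaussian
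processes $W(\cdot;x_j)$, with
$$EW(s;x)W(y;x)=\frac{\kappa_2}{f_X(x)}\bar F_{Y|X}(s;x)\bar F_{Y|X}(y;x)
\int_{-\infty}^{s\wedge y}\frac{F_{Y|X}(du;x)}{G(u)\bar F^2_{Y|X}(u;x)}.$$
\item[(ii)] Under C4, and jointly with (i),
$(nh)^{1/2}(\wh m_n-m)(x_j)$ converges in distribution to
$-\int W(y;x_j)\,dy$, a centered Gaussian variable with variance
$\kappa_2\,\sigma^2(F_{Y|X}(\cdot;x_j))/f_X(x_j)$.
\item[(iii)] Under C4, $n^{1/2}(\wh\mu_{Y,n}-EY)$ converges in
distribution to $\mathcal N(0,\sigma^2(F_Y))$. In particular,
$(nh)^{1/2}(\wh\mu_{Y,n}-EY)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
When one weight is positive, $\int R_n\,dy=N^{1/2}\int y\,d(\wh F-F_n)$.
By Proposition \ref{kernel}(b), the centering $F_n$ may be replaced by
$F$. Propositions \ref{process} and \ref{mean} now give (iii) in the
marginal case, where $N=n$. In the local case they give (i) and (ii)
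for $k=1$, with $W(\cdot;x)=-\{\kappa_2/f_X(x)\}^{1/2}R$.

For $x\ne x'$, the cross-covariances of the two processes $N^{1/2}V$
are bounded by $C\int K(v)K(v+(x'-x)/h)\,dv$, which tends to zero since
$K$ is square integrable. By Proposition \ref{linear} and Lindeberg's
theorem, the $k$ processes $N^{1/2}V$ converge jointly to independent
limits. The proofs above approximate $R_n$ and its integral, up to
negligible terms, by continuous functions of $N^{1/2}V$. The joint
convergence and the independence follow.
\end{proof}

\section{Form of the limits and other sampling conditions}\label{compl}
The convergence cannot be uniform in $x$. Let $y_0$ be the smallest
median of $\varepsilon$. For $x$ in $\mathcal X$, the point
$(m(x)+y_0,x)$ lies in the support of $(Y,X)$. Since $c\ge1/S-1$, the
variance of $W$ at this point is at least $\kappa_2/(4\|f_X\|)$. The
maximum modulus of $k$ independent Gaussian variables with such
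variances tends to infinity with $k$. By Theorem \ref{main}(i), the
supremum of $(nh)^{1/2}|\wh F_{Y|X,n}-F_{Y|X}|$ over the support tends
to infinity in probability. The restriction of $x$ to
$[\min_iX_i+h,\max_iX_i-h]$ made in \cite{Pons} changes neither this
nor the theorem, because that interval contains any fixed point of
$\mathcal X$ with probability tending to one. A similar obstruction is
known for kernel density estimators \cite{Stu}.

The limit in (ii) cannot be $EW(Y;x)$ in general. Multiplying $Y$ and
$T$ by $\lambda>0$ leaves the law of that expression unchanged, whereas
it multiplies the nondegenerate limit in (ii) by $\lambda$. The limit
$E\int W(Y;x)\,dF_X(x)$ printed in \cite{Pons} for the marginal mean
has to be read as zero, by (iii).

If $K$ is bounded, the last integral condition of C4 can be dropped. It
was used only for the right tail in Proposition \ref{mean}, and now
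$dF_n^*\le C\,dF_n$. When $S_n(y)>0$, the summands of $Z_n$ on
$[a_0,y]$ are
$$N^{1/2}w_i\Big\{\frac{1_{\{T_i\le s\}}}{S_n(s\wedge Y_i)}
-\frac{1_{\{Y_i\le s\}}}{S_n(Y_i)}-\frac{1_{\{T_i\le s\}}}{S_n(T_i)}\Big\}.$$
Applying (E1) with $H_i=2N^{1/2}w_i/S_n(y\wedge Y_i)$ gives
$E\sup_{[a_0,y]}|Z_n|\le CS_n(y)^{-1/2}$. By (\ref{central}),
$|R_n(y)|\le O_P(1)S_n(y)\{1+\sup_{[a_0,y]}|Z_n|\}$, and the factor
after $O_P(1)$ again has mean at most $Cy^{-1-\delta/2}$. When
$S_n(y)=0$, $R_n(y)=0$.

If $K$ has compact support, (i) and (ii) need the integral conditions
only near the points $x_j$, since the other observations have weight
zero. Finally, $n$ may count the recorded observations instead of all
the draws. With $\alpha=P(T\le Y)$, take $w_i=\alpha\,\omega_n(X_i)/n$
and $N=n/\{\alpha E\omega_n^2(X)\}$, the expectation being that of the
untruncated law. Then (\ref{mom}) and the proofs remain valid, and all
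the limiting covariances are multiplied by $\alpha$.

\end{document}
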